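# For Matrix Recovery, Every Map with the Robust Uniform Boundedness Property Contains One of Optimal Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Rank Restricted Isometry Property (RRIP) and the Robust Uniform Boundedness Property (RUBP) both imply the Rank Robust Null Space Property (RRNSP), and hence low-rank recovery. We ask which of these conditions can be retained when most of the measurements are discarded. We prove that every map on $N\times N$ matrices with the RUBP of order $r$ and ratio $\kappa=C_2/C_1$ has $O(\kappa^2Nr)$ measurements that, after reweighting, satisfy the RUBP with nearly the same constants. Nothing else is assumed about the map, and the bound is optimal in $\kappa$, $N$ and $r$. Under the RRIP or the RRNSP, all $N^2$ measurements can be indispensable.**

**We also determine what happens in between. If the measurements are compared in the $\ell_p$-norm, $1\le p\le2$, then the number that must be kept in the worst case is $\kappa^2Nr(N/r)^{2-2/p}$, up to logarithmic factors, as long as this is at most $N^2$. Thus $p=1$ is the only exponent in this range for which a map always contains one of optimal size.**

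## I. Introduction

### A. Overview

Ranjan and Vidyasagar [1] compare three sufficient conditions for recovery by nuclear norm minimization. They find that the RRIP and the RUBP, with suitable constants, each imply the RRNSP. In that picture the two stronger conditions play parallel roles, one in the $\ell_2$-norm and the other in the $\ell_1$-norm.

This paper studies a question that separates them. *If a measurement map satisfies one of these conditions, does a small subset of its own measurements already satisfy it?* The question arises whenever measurements must be chosen from a given list.

For the RRIP and the RRNSP the answer is no. The map that reads every entry is an isometry, yet deleting any one measurement puts a rank one matrix in its null space. We show that for the RUBP the answer is always yes.

### B. Problem Formulation

We write $\|X\|_N$, $\|X\|_F$, $\|X\|_S$ for the nuclear, Frobenius and spectral norms of $X\in\mathbb R^{n_r\times n_c}$, and $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values. The matrices of rank at most $r$ form the set $\mathcal M(r)$. Throughout,
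$$n:=n_r+n_c,$$
and $K,c$ denote positive absolute constants that may change from line to line.

A measurement map of **size** $m$ has the form $\mathcal A(X)=(\langle A_i,X\rangle_F)_{i=1}^m$. A **submap** of $\mathcal A$ is a map
$$\mathcal A'(X)=(w_i\langle A_i,X\rangle_F)_{i\in I},\qquad I\subseteq\{1,\dots,m\},\quad w_i>0 .$$
The weights do not affect the null space, so they play no role in exact recovery. In robust recovery, the noise bound refers to the weighted measurements.

To compare maps of different sizes, we use the normalized norm
$$|y|_p:=\Big(\frac1m\sum_{i=1}^m|y_i|^p\Big)^{1/p},\qquad y\in\mathbb R^m .$$
The problem is to find the smallest submap that retains a given property of $\mathcal A$.

## II. Literature Review

*Definition 1:* A map $\mathcal A$ has the **RRNSP** of rank $k$, with constants $\rho\in(0,1)$ and $\tau\ge0$, if for all $X$,
$$\sum_{i\le k}\sigma_i(X)\le\rho\sum_{i>k}\sigma_i(X)+\tau\|\mathcal A(X)\|_2 .$$

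*Definition 2:* Let $1\le p\le2$. A map $\mathcal A$ has the **$\ell_p$-RUBP** of order $r$, with constants $0<C_1\le C_2$, if
$$C_1\|X\|_F\le|\mathcal A(X)|_p\le C_2\|X\|_F,\qquad\forall X\in\mathcal M(r).$$
Its **ratio** is $\kappa:=C_2/C_1$.

For $p=1$ this is the **RUBP**, introduced by Cai and Zhang [2] as restricted uniform boundedness. For $p=2$ it is, after scaling, the **RRIP** with $\delta_r=(\kappa^2-1)/(\kappa^2+1)$. The RUBP of order $tk$, with $t\ge2$ and $\kappa<\sqrt t$, guarantees recovery of rank $k$ [2]. It gives the RRNSP with $\rho=\kappa/\sqrt t$ and $\tau=\sqrt{k/m}/C_1$ [1, Theorem 2].

Bounds close to $nr$ are known for particular ensembles. Order $nr$ measurements suffice for Gaussian matrices [3] and for Gaussian rank one matrices [2]. With extra logarithmic factors, one can also sample from 4-designs [4] or from the Pauli basis [5].

For an arbitrary map, the available results preserve a norm on a whole subspace. In dimension $d$, Talagrand [6] preserves the $\ell_1$-norm within $1\pm\epsilon$ using $O(\epsilon^{-2}d\log d)$ weighted coordinates. Reis and Rothvoss [7] recently removed the logarithm, matching the $\ell_2$ bound of Batson, Spielman and Srivastava [8]. Aubrun and Lancien [9] apply sparsification of this kind to quantum measurements. For our problem $d=n_rn_c$, so these theorems do not guarantee fewer measurements than there are entries.

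The closest work is [7]. We follow its plan of proving a one-sided estimate, making it two-sided, and iterating a partial coloring. We replace its volume estimate in dimension $n_rn_c$ by an estimate that depends only on $n_r+n_c$. For this we use the following theorem from the proof of the Matrix Spencer conjecture by Akbas and Sra. Here and below, the $g_i$ are independent standard Gaussians.

*Theorem A ([10, Theorem 1.4]):* If $B_1,B_2,\dots$ are finitely many symmetric $n\times n$ matrices with $\|\sum_iB_i^2\|_S\le b^2$, then
$$\mathbb P\Big\{\Big\|\sum_ig_iB_i\Big\|_S\le4b\Big\}\ge e^{-3n}.$$

## III. Our Contribution

The results are stated here and proved in Section IV.

### A. RUBP passes to a submap of optimal size

*Theorem 1:* Let $0<\epsilon<1$.

(a) Suppose $|\mathcal A(X)|_1\le L\|X\|_F$ on $\mathcal M(1)$. Then $\mathcal A$ has a submap $\mathcal A'$ of size at most $Kn/\epsilon^2$ such that
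$$\big|\,|\mathcal A'(X)|_1-|\mathcal A(X)|_1\big|\le\epsilon L\|X\|_N,\qquad\forall X\in\mathbb R^{n_r\times n_c}.$$

(b) Suppose $\mathcal A$ has the RUBP of order $r$ with constants $C_1,C_2$. Then some submap of size at most $K\kappa^2nr/\epsilon^2$ has the RUBP of order $r$ with constants $(1-\epsilon)C_1$ and $(1+\epsilon)C_2$.

The number, ranks and norms of the matrices $A_i$ are unrestricted.

### B. RUBP implies the RRNSP for a submap of optimal size

Under the hypothesis of [1, Theorem 2], almost the same conclusion holds for a small part of the map.

*Theorem 2:* Suppose $\mathcal A$ has the RUBP of integer order $tk$, where $t\ge2$ and $\rho:=\kappa/\sqrt t<1$. Let $0<\eta<(1-\rho)/2$. Then some submap of size $m'\le K\kappa^2nk/\eta^2$ has the RRNSP of rank $k$ with
$$\rho'=\frac{\rho+\eta}{1-\eta},\qquad\tau'=\frac{\sqrt{k/m'}}{(1-\eta)C_1}.$$

### C. Between RUBP and RRIP

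*Theorem 3:* Let $1\le p\le2$, $r\le n$ and $0<\epsilon<1$. Suppose $\mathcal A$ has the $\ell_p$-RUBP of order $r$ with constants $C_1,C_2$, and put
$$D:=\kappa^2nr\,(n/r)^{2-2/p}.$$
Then some submap of size at most $K\epsilon^{-2}D\log^3(D/\epsilon^2)$ has the $\ell_p$-RUBP of order $r$ with constants $(1-\epsilon)C_1$ and $(1+\epsilon)C_2$.

### D. The bounds are sharp

The lower bounds hold even if the submap is only required to distinguish low-rank matrices from zero.

*Theorem 4:* Let $1\le p\le2$, $N\ge200$, $1\le r\le N$ and $\kappa\ge100$. There is a map on $\mathbb R^{N\times N}$ that has the $\ell_p$-RUBP of order $r$ with ratio at most $\kappa$, and such that every submap of size less than
$$c\,\min\big\{N^2,\ \kappa^2Nr\,(N/r)^{2-2/p}\big\}$$
annihilates a nonzero matrix of rank at most $r$. For $p=1$, the map can be chosen to have ratio at most $\kappa$ at every order.

Hence, for fixed $\epsilon$ and $\eta$, Theorems 1(b) and 2 are optimal up to a constant until the bounds reach $N^2$. In the same range, Theorem 3 is optimal up to its logarithmic factor.

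## IV. Proofs

### A. Three lemmas

For a matrix $A_i$, let
$$B_i:=\begin{bmatrix}0&A_i\\A_i^\top&0\end{bmatrix}\in\mathbb R^{n\times n}.$$
Then $\|\sum_ix_iB_i\|_S=\|\sum_ix_iA_i\|_S$ for all real $x_i$.

The first lemma shows that an upper bound on rank one matrices forces half of the measurements to have small matrix variance. It is a change of density in the spirit of Lewis [11], carried out over $n\times n$ density matrices.

*Lemma 1:* Let $1\le p\le2$ and $L>0$. Suppose that
$$\Big(\sum_{i=1}^M|u^\top A_iv|^p\Big)^{1/p}\le L\|u\|_2\|v\|_2,\qquad\forall u,v.$$
Put $b:=7L\sqrt n\,M^{1/2-1/p}$. Then there is a set $J$ of $\lceil M/2\rceil$ indices such that
$$\Big\|\sum_{i\in J}B_i^2\Big\|_S\le b^2,\qquad\max_{i\in J}\|A_i\|_F\le b\sqrt{2n/M}.$$

*Proof:* Splitting $x,y\in\mathbb R^n$ into their two blocks gives
$$\Big(\sum_i|x^\top B_iy|^p\Big)^{1/p}\le L\big(\|x_1\|_2\|y_2\|_2+\|y_1\|_2\|x_2\|_2\big)\le L\|x\|_2\|y\|_2 .$$
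Let $g,g'$ be independent standard Gaussian vectors. For any matrix $W$, the singular value decomposition and Jensen's inequality give
$$\mathbb E|g^\top Wg'|=\sqrt{2/\pi}\;\mathbb E\|W^\top g\|_2\ge(2/\pi)\|W\|_F .$$
Let $Z\succeq0$ have trace one. Take $x=Z^{1/2}g$ and $y=g'$, raise the first inequality to the power $p$, and take expectations. Since $1\le p\le2$, we obtain
$$\sum_i(\operatorname{tr}ZB_i^2)^{p/2}\le F:=\big(\tfrac\pi2L\sqrt n\big)^p .$$

Put $a_i(Z):=\operatorname{tr}ZB_i^2+(F/M)^{2/p}$, so that $\sum_ia_i(Z)^{p/2}\le2F$. Fix a $Z$ that maximizes this sum. For each unit vector $y$, the derivative in the direction $yy^\top-Z$ is nonpositive. Hence
$$\sum_ia_i^{p/2-1}\,y^\top B_i^2y\le\sum_ia_i^{p/2-1}\operatorname{tr}ZB_i^2\le2F .$$
The set $J_0:=\{i:a_i^{p/2}\le8F/M\}$ has at least $3M/4$ elements, and
$$\Big\|\sum_{i\in J_0}B_i^2\Big\|_S\le2F(8F/M)^{2/p-1}\le16F^{2/p}M^{1-2/p}\le b^2 .$$
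Taking the trace gives $2\sum_{i\in J_0}\|A_i\|_F^2\le nb^2$. So at most $M/4$ indices of $J_0$ have $\|A_i\|_F^2>2nb^2/M$. Choose $J$ among the others. ∎

The contraction principle [12, Theorem 4.12] compares expectations, whereas Theorem A concerns an exponentially unlikely event. For the absolute value, the comparison holds at every probability level. The one-coordinate argument below was suggested by the separate convexity used in [7].

*Lemma 2:* For every nonempty bounded $T\subset\mathbb R^I$ and every $a\in\mathbb R$,
$$\mathbb P\Big\{\sup_{z\in T}\sum_ig_i|z_i|\le a\Big\}\ge\mathbb P\Big\{\sup_{z\in T}\sum_ig_iz_i\le a\Big\}.$$

*Proof:* Replace $z_i$ by $|z_i|$ one coordinate at a time. Condition on $\gamma=|g_i|$ and on the other Gaussians, and let $f(z)$ be the sum of the other terms.

If both $f(z)+\gamma z_i\le a$ and $f(z)-\gamma z_i\le a$ hold throughout $T$, then $f(z)\pm\gamma|z_i|\le a$ throughout $T$ for both signs. If one of them holds throughout $T$, then $f(z)-\gamma|z_i|\le a$ throughout $T$. Thus the number of favorable signs of $g_i$ does not decrease. ∎

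The last lemma turns one-sided estimates into a two-sided partial coloring. It is a Gaussian counterpart of [7, Theorems 7 and 22], for which we give a short direct proof.

*Lemma 3:* Let $|J|=\ell$ and $a\ge0$. Let $U\subset\mathbb R^J$ be compact and convex, with $0\in U$ and $\|u\|_1\le1$ on $U$. Suppose that
$$\mathbb P\Big\{\max_{u\in U}\sum_{i\in I}g_iu_i\le a\Big\}\ge e^{-3n},\qquad\forall I\subseteq J .$$
Then some $x\in[-1,1]^J$ has at least $\ell/2$ entries equal to $\pm1$ and satisfies
$$|\langle x,u\rangle|\le\Delta:=400\big(a+7\sqrt{n/\ell}\big),\qquad\forall u\in U .$$

*Proof:* Suppose not. For $I\subseteq J$, let $u_I$ be the restriction of $u$ to $I$, and define the compact convex sets
$$U_I:=\{u_I:u\in U,\ \|u_I\|_2^2\le8/\ell\},\qquad W_I:=(\ell/\Delta)(U_I-U_I).$$

We first show that every $y\in[-1,1]^J$ has $y_I\in W_I$ for some $I$ with $|I|\ge\ell/4$. Let
$$Q:=\{x\in[-1,1]^J:\langle x,v\rangle\le\Delta\ \ \forall v\in U-U\}.$$
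Apply the minimax theorem to $\lambda\Delta+\langle x,y-z\rangle$, with $x$ in the cube and $(\lambda,z)$ in the convex cone $\{\lambda\ge0,\ z\in\lambda(U-U)\}$. This gives
$$\max_{x\in Q}\langle x,y\rangle=\min_{\lambda,z}\big(\lambda\Delta+\|y-z\|_1\big).$$
Comparison with $(\lambda,z)=(0,0)$ shows that the minimum is attained with $\lambda\le\ell/\Delta$. So we may write $z=(\ell/\Delta)(u-u')$ with $u,u'\in U$.

At optimal points, equality holds in
$$\langle x,z\rangle+\langle x,y-z\rangle\le\lambda\Delta+\|y-z\|_1 .$$
Therefore $y_i=z_i$ whenever $|x_i|<1$. Since $\pm U\subseteq U-U$, our supposition gives more than $\ell/2$ such indices. Discard those with $|u_i|>8/\ell$ or $|u'_i|>8/\ell$, of which there are at most $\ell/4$. The remaining set $I$ has $|I|\ge\ell/4$ and $u_I,u'_I\in U_I$, so $y_I\in W_I$.

We now show that the sets $W_I$ are too small for this. Write $w(W):=\mathbb E\max_{v\in W}\langle g,v\rangle$. The function $g\mapsto\max_{v\in U_I}\langle g,v\rangle$ is $\sqrt{8/\ell}$-Lipschitz, and it is at most $a$ with probability at least $e^{-3n}$. Gaussian concentration gives
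$$w(U_I)\le a+\sqrt{48n/\ell}\le\Delta/400,\qquad\text{so}\qquad w(W_I)\le\ell/200 .$$
Urysohn's inequality [13, Chapter 1] states that a compact convex $W\subset\mathbb R^s$ has volume at most that of the Euclidean ball of radius $w(W)/\mathbb E\|g\|_2$. The unit ball has volume at most $(2\pi e/s)^{s/2}$, and $\mathbb E\|g\|_2\ge\sqrt{2s/\pi}$. Thus $\operatorname{vol}W\le(6w(W)/s)^s$.

For $y$ uniform on the cube and $s=|I|\ge\ell/4$, it follows that
$$\mathbb P\{y_I\in W_I\}\le\Big(\frac{3\ell}{200s}\Big)^s\le0.06^{\,s}<16^{-s}\le2^{-\ell}.$$
There are at most $2^\ell$ sets $I$, so some $y$ avoids all of these events. This is a contradiction. ∎

### B. Proof of Theorem 1

(a) We may assume $L>0$. Absorb the factor $1/m$ into the matrices. By the singular value decomposition, $\sum_i|\langle A_i,X\rangle_F|\le L\|X\|_N$ for all $X$.

We describe one reduction step. Suppose the current family has $M$ members and satisfies
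$$\sum_{i=1}^M|\langle A_i,X\rangle_F|\le2L\|X\|_N,\qquad\forall X.\tag{1}$$
Lemma 1 with $p=1$ provides a set $J$ with $b=14L\sqrt{n/M}$. Put
$$T:=\Big\{\Big(\frac{\langle A_i,X\rangle_F}{2L}\Big)_{i\in J}:\|X\|_N\le1\Big\},\qquad U:=\operatorname{conv}\{(|z_i|)_{i\in J}:z\in T\}.$$
The set $U$ is compact, contains $0$, and lies in the $\ell_1$ unit ball. For $I\subseteq J$, duality of the nuclear and spectral norms gives
$$\sup_{z\in T}\sum_{i\in I}g_iz_i=\frac1{2L}\Big\|\sum_{i\in I}g_iB_i\Big\|_S .$$
By Theorem A and Lemma 2, the hypothesis of Lemma 3 holds with $a=28\sqrt{n/M}$. Since $|J|\ge M/2$, the resulting vector $x$ satisfies
$$\Big|\sum_{i\in J}x_i|\langle A_i,X\rangle_F|\Big|\le K_0L\sqrt{n/M}\,\|X\|_N,\qquad\forall X,\tag{2}$$
where $K_0=30400$.

Replacing $x$ by $-x$ if necessary, at least $M/8$ of its entries equal $-1$. Replace $A_i$ by $(1+x_i)A_i$ for $i\in J$, and delete the indices with $x_i=-1$. At most $7M/8$ members remain, and (2) bounds the change in the left side of (1).

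Repeat this step while $M>M_*:=(16K_0)^2n/\epsilon^2$. The sizes decrease geometrically, so the accumulated change at any stage is at most
$$K_0L\sqrt{n/M_*}\;\|X\|_N\sum_{j\ge0}(7/8)^{j/2}\le\epsilon L\|X\|_N .$$
In particular (1) remains valid throughout. Finally, multiply the $m'\le M_*$ remaining matrices by $m'$ to restore the normalization.

(b) Apply (a) with $L=C_2$ and with $\epsilon/(\kappa\sqrt r)$ in place of $\epsilon$. On $\mathcal M(r)$ we have $\|X\|_N\le\sqrt r\|X\|_F$, so the error is at most $\epsilon C_1\|X\|_F$. ∎

### C. Proof of Theorem 2

Put $r=tk$, $H=\sum_{i\le k}\sigma_i(X)$ and $R=\sum_{i>k}\sigma_i(X)$. We first derive the $\ell_1$ form of [1, Theorem 2] by a standard blocking argument, as in [14].

Split the singular value decomposition of $X$ into consecutive groups $X_0,X_1,\dots$ of $r$ terms, padding with zeros. A standard deviation is at most half the range, so
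$$\|X_j\|_F\le\frac{\|X_j\|_N}{\sqrt r}+\frac{\sqrt r}2\big(\sigma_{jr+1}-\sigma_{(j+1)r}\big).$$
Summing over $j\ge1$ and using $r-k\ge r/2$, we get
$$\sum_{j\ge1}\|X_j\|_F\le\frac1{\sqrt r}\Big(\sum_{i>r}\sigma_i+\frac r2\sigma_{r+1}\Big)\le\frac R{\sqrt r}.$$
The RUBP and the triangle inequality give $C_1\|X_0\|_F\le|\mathcal A(X)|_1+C_2R/\sqrt r$. Since $H\le\sqrt k\|X_0\|_F$,
$$H\le\rho R+\frac{\sqrt k}{C_1}|\mathcal A(X)|_1 .$$

Now apply Theorem 1(a) with $L=C_2$ and $\epsilon=\eta/(\kappa\sqrt k)$. The resulting submap has the stated size, and
$$H\le\rho R+\eta(H+R)+\frac{\sqrt k}{C_1}|\mathcal A'(X)|_1 .$$
Rearrange, and use $|\mathcal A'(X)|_1\le\|\mathcal A'(X)\|_2/\sqrt{m'}$. ∎

### D. Proof of Theorem 3

We use random halving, as in [6]. Small and large measurement values are treated separately, and the exponent $2-2/p$ comes from balancing the two. The estimate for large values follows the treatment of smooth losses in [15].

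Let $\xi_i$ be independent random signs, and let $\mathcal N$ denote a covering number. We need four standard facts. The second is in [16] and the others are in [12].

1. *Contraction.* If $\phi$ is $\lambda$-Lipschitz and $\phi(0)=0$, then $\mathbb E\sup_{z\in T}|\sum_i\xi_i\phi(z_i)|\le2\lambda\,\mathbb E\sup_{z\in T}|\sum_i\xi_iz_i|$.
2. *Matrix Khintchine.* $\mathbb E\|\sum_i\xi_iB_i\|_S\le\sqrt{2\log(2n)}\,\|\sum_iB_i^2\|_S^{1/2}$.
3. *Dual Sudakov.* For the Euclidean unit ball $\mathbb B$ and any seminorm, $\delta\sqrt{\log\mathcal N(\mathbb B,\|\cdot\|,\delta)}\le K\,\mathbb E\|g\|$.
4. *Dudley's bound, with chaining stopped at scale $1/M$.* If $0\in W\subseteq\mathbb B\subset\mathbb R^M$, then
$$\mathbb E\sup_{v\in W}|\langle\xi,v\rangle|\le\frac K{\sqrt M}+K\int_{1/M}^2\sqrt{\log\mathcal N(W,\|\cdot\|_2,\delta)}\,d\delta .$$

Absorb the normalization into the matrices. Suppose the current family has $M\ge n$ members, and that $\nu(X):=(\sum_i|\langle A_i,X\rangle_F|^p)^{1/p}$ satisfies
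$$\tfrac12C_1\|X\|_F\le\nu(X)\le2C_2\|X\|_F,\qquad\forall X\in\mathcal M(r).\tag{3}$$
Lemma 1 provides $J$ with $b=14C_2\sqrt n\,M^{1/2-1/p}$. Let
$$T:=\{(\langle A_i,X\rangle_F)_{i\in J}:X\in\mathcal M(r),\ \nu(X)\le1\}.$$
The matrices $X$ occurring here satisfy $\|X\|_F\le2/C_1$ and $\|X\|_N\le2\sqrt r/C_1$.

Set $\theta:=(n/(rM))^{1/p}$, and write
$$|s|^p=\phi(s)+\psi(s)^2,\qquad\psi(s):=\max\{|s|^{p/2}-\theta^{p/2},\,0\}.$$
Then $\phi(s)=|s|^p$ for $|s|\le\theta$, and $\phi(s)=2\theta^{p/2}|s|^{p/2}-\theta^p$ otherwise. So $\phi$ is $2\theta^{p-1}$-Lipschitz and $\psi$ is $\theta^{p/2-1}$-Lipschitz. Facts 1 and 2 give
$$\mathbb E\sup_{z\in T}\Big|\sum_{i\in J}\xi_i\phi(z_i)\Big|\le K\theta^{p-1}\frac{b\sqrt r}{C_1}\sqrt{\log(2n)}\le K\sqrt{\frac{D\log(2M)}M}.\tag{4}$$

Next let $W:=\{(\psi(z_i)^2)_{i\in J}:z\in T\}$. Since $\sum_i\psi(z_i)^2\le1$ on $T$, we have $0\in W\subseteq\mathbb B$. Also, for $z,z'\in T$,
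$$\Big(\sum_i\big(\psi(z_i)^2-\psi(z'_i)^2\big)^2\Big)^{1/2}\le2\theta^{p/2-1}\|z-z'\|_\infty .$$
By Lemma 1, the seminorm $X\mapsto\max_{i\in J}|\langle A_i,X\rangle_F|$ has Gaussian mean at most $2b\sqrt{n\log(2M)/M}$. Applying Fact 3 to the Frobenius ball of radius $2/C_1$ gives
$$\delta\sqrt{\log\mathcal N(W,\|\cdot\|_2,\delta)}\le K\theta^{p/2-1}\frac b{C_1}\sqrt{\frac{n\log(2M)}M}\le K\sqrt{\frac{D\log(2M)}M}.\tag{5}$$

By (4), (5), Fact 4 and homogeneity, some choice of signs satisfies
$$\Big|\sum_{i\in J}\xi_i|\langle A_i,X\rangle_F|^p\Big|\le e(M)\,\nu(X)^p\quad\text{on }\mathcal M(r),\qquad e(M):=K\sqrt{\frac{D\log^3(2M)}M}.$$
After a global sign change, at least half of these signs equal $-1$. Replace $A_i$ by $(1+\xi_i)^{1/p}A_i$ for $i\in J$, and delete the indices with $\xi_i=-1$. At most $3M/4$ members remain, and $\nu^p$ changes on $\mathcal M(r)$ by a factor within $1\pm e(M)$.

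Repeat while $M>M_*:=K_1\epsilon^{-2}D\log^3(D/\epsilon^2)$, where $K_1$ is a large absolute constant. Note that $M_*\ge D\ge n$. The sizes decrease geometrically, and $M^{1/4}e(M)$ is decreasing for $2M\ge e^6$. Hence the errors sum to at most $Ke(M_*)$, which is at most $\epsilon/2$ when $K_1$ is large enough.

The accumulated factor on $\nu^p$ therefore stays in $[1-\epsilon/2,\,e^{\epsilon/2}]$, and so does the factor on $\nu$. This maintains (3) and, after renormalization, proves the theorem. ∎

### E. Proof of Theorem 4

*The construction.* Take $G\le N/r$ disjoint blocks of $r$ rows, and put $d:=Nr$. For $1\le j\le G$, let $E_j$ be an $s$-dimensional space of matrices supported on block $j$. Let $E_0$ be the orthogonal complement of their sum, and let $P_j$ be the orthogonal projection onto $E_j$. Since $p\le2$,
$$\nu(X):=\Big(\sum_{j=0}^G\|P_jX\|_F^p\Big)^{1/p}\ge\|X\|_F .$$

For each nonzero $E_j$, fix an orthonormal basis. Take as measurement matrices all signed sums of this basis, multiplied by $2^{-\dim E_j/p}$. By Khintchine's inequality, with its optimal $L_1$ constant $1/\sqrt2$, the resulting map satisfies
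$$\nu(X)/\sqrt2\le\|\mathcal A(X)\|_p\le\nu(X).\tag{6}$$

A submap of size less than $Gs$ has fewer than $s$ measurements from some $E_j$ with $j\ge1$. These annihilate a nonzero $X\in E_j$. All the other measurements vanish on $E_j$, and $X$ has rank at most $r$. It remains to make $Gs$ large while keeping the ratio at most $\kappa$.

*The case $p=1$.* Take $s=d$ and $G=\min\{\lfloor N/r\rfloor,\lfloor\kappa^2/2\rfloor-1\}$. Then $\nu(X)\le\sqrt{G+1}\,\|X\|_F$ for every $X$. By (6), the ratio is at most $\kappa$ at every order. Also $Gs\ge c\min\{N^2,\kappa^2Nr\}$.

*The case $p>1$.* Define $q\in(2,\infty]$ by $1/q=1/p-1/2$, and take
$$G=\lfloor N/r\rfloor,\qquad s=\Big\lfloor d\,\min\big\{\tfrac14,\ (\kappa/30)^2G^{-2/q}\big\}\Big\rfloor .$$
Then $s\ge1$, because $G\le d$. Since $1-2/q=2-2/p$,
$$Gs\ge c\min\{N^2,\ \kappa^2Nr(N/r)^{2-2/p}\}.$$

Let $\Gamma_1,\dots,\Gamma_G:\mathbb R^{r\times N}\to\mathbb R^s$ be independent standard Gaussian maps. Let $E_j$ be the orthogonal complement of $\ker\Gamma_j$, placed in block $j$. We use two standard estimates [17, Theorem II.13]. An $s\times d'$ Gaussian matrix has expected norm at most $\sqrt s+\sqrt{d'}$. For $s\le d'$, its least singular value is below $\sqrt{d'}-\sqrt s-\lambda$ with probability at most $e^{-\lambda^2/2}$.

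Let $X_j$ denote block $j$ of $X$. Since $s\le d/4$ and $d\ge200$, outside an event of probability at most $de^{-d/32}<1/2$ we have
$$\|P_jX\|_F\le\frac4{\sqrt d}\|\Gamma_j(X_j)\|_2\qquad\text{for all }X\text{ and all }j\ge1.\tag{7}$$

For $V\in\mathbb R^{N\times r}$, define $\beta(V)\in\mathbb R^G$ by
$$\beta_j(V):=\max\{\|\Gamma_j(YV^\top)\|_2:Y\in\mathbb R^{r\times r},\ \|Y\|_F\le1\}.$$
Fix $V$ with $\|V\|_S\le1$. The matrices $YV^\top$ lie in the unit ball of a space of dimension at most $r^2$. Thus $\mathbb E\beta_j\le\sqrt s+r$. Also, $\beta_j$ is a 1-Lipschitz function of $\Gamma_j$, so its variance is at most one.

It follows that $\|\beta-\mathbb E\beta\|_2$ is a 1-Lipschitz function of $(\Gamma_1,\dots,\Gamma_G)$ with mean at most $\sqrt G\le\sqrt d$. It exceeds $4\sqrt d$ with probability at most $e^{-9d/2}$. Outside that event, since $q\ge2$ and $G^{1/q}r\le\sqrt d$,
$$\|\beta(V)\|_q\le G^{1/q}\sqrt s+5\sqrt d .$$

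The spectral unit ball of $\mathbb R^{N\times r}$ has a $\frac12$-net of at most $5^d$ points, and $5^de^{-9d/2}<1/2$. So we can fix the maps $\Gamma_j$ such that (7) holds and the last bound holds on the net. As $V\mapsto\|\beta(V)\|_q$ is a seminorm, we then have
$$\|\beta(V)\|_q\le2G^{1/q}\sqrt s+10\sqrt d\qquad\text{whenever }\|V\|_S\le1.\tag{8}$$

Finally, write $X\in\mathcal M(r)$ as $X=YV^\top$, where $V$ has $r$ orthonormal columns and $\|Y\|_F=\|X\|_F$. Then $X_j=Y_jV^\top$, where $Y_j$ is block $j$ of $Y$. By (7), Hölder's inequality and (8),
$$\nu(X)\le\|X\|_F+\frac4{\sqrt d}\Big(\sum_{j\ge1}\beta_j(V)^p\|Y_j\|_F^p\Big)^{1/p}\le\Big(41+8G^{1/q}\sqrt{s/d}\Big)\|X\|_F .$$
By (6) and the choice of $s$, the ratio is at most $\sqrt2\,(41+8\kappa/30)$. This is at most $\kappa$ because $\kappa\ge100$. ∎

## V. Conclusion

The RRIP and the RUBP both lead to the RRNSP, but only the RUBP guarantees that an optimal number of the given measurements already suffices. For $N\times N$ matrices, bounded ratio and fixed rank, the number that must be kept in the worst case is $N^{3-2/p}$ up to logarithmic factors. It grows from order $N$ under the RUBP to order $N^2$ under the RRIP.

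Two points remain open. Theorem 1 is an existence result with large constants, and we do not know how to find its submap in polynomial time. We also do not know whether the logarithmic factor in Theorem 3 can be removed for $1<p<2$.
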